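\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\calP}{\mathcal{P}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Proof of Exponential Convergence for Distributed Optimization\\
Under the Restricted Secant Inequality Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the distributed primal-dual gradient algorithm for
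minimizing a sum of smooth, possibly nonconvex, local cost functions over a
network. Yi, Zhang, Yang, Johansson, and Chai proved that it converges
exponentially when the sum satisfies the restricted secant inequality. We give
a shorter proof. We show that, in a suitable Euclidean norm, the vector field
of the algorithm itself satisfies a restricted secant inequality, so the
distance to the equilibria decays as it does for centralized gradient descent.
This settles the continuous-time algorithm and its Euler discretization
together. The assumptions and the admissible gains are unchanged, while the
rates and the stepsize range improve. Examples show that the continuous-time
rate cannot be improved in general by more than a factor of four.
\end{abstract}

\section{Introduction}

In distributed optimization, a subject that goes back at least to
\cite{tsitsiklis}, agents minimize the sum of their cost functions while
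communicating only with their neighbors. Primal-dual methods reach an exact
minimizer with constant gains by feeding back the accumulated disagreement
between agents. They come in continuous-time forms \cite{wang,kia} and in
discrete-time forms such as EXTRA \cite{shi}.

Exponential convergence of these methods was obtained in \cite{kia} for
strongly convex local costs, and in \cite{shi,liang} for convex local costs
under weaker growth conditions. Yi, Zhang, Yang, Johansson, and Chai \cite{yi}
dispensed with convexity by imposing the restricted secant inequality on the
global cost. Their proof has four stages. It establishes a secant inequality
for the penalized cost. It then differentiates three auxiliary functions and
weights them so that the indefinite terms are absorbed. Next, it bounds the
resulting Lyapunov function above and below by the squared error. Finally, for
discrete time, it estimates the Lipschitz constant of the gradient of this
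function and applies the descent lemma.

We know of no simpler proof of that result. In \cite{chakrabarti,sarkar}, the
same lemma and scheme were reused for related algorithms. In \cite{li}, a
dissipativity analysis was given for a strongly convex global cost and
restricted gains. In \cite{yipl}, the weaker Polyak--{\L}ojasiewicz condition
was treated, but only for a sufficiently large integral gain. In
\cite{alghunaim}, a short discrete-time proof was given for convex costs with a
unique minimizer. Its contraction factor is $1-O(h^2)$ for stepsize $h$, so it
gives no rate in continuous time.

In this paper, we prove Theorems~1 and~2 of \cite{yi}, including their explicit
constants, from one lemma. We rescale the dual error to a variable $\bm w$
whose derivative is the disagreement vector, and we shift the primal variable
in the usual energy by $\theta\bm w$. The result is a sum of two squares, and a
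polarization identity shows that it decays at the very rate $\theta$ used in
the shift. No weights have to be balanced, no norm comparison enters the rate,
and the Euler step is handled by expanding a square.

The ingredients have precedents. Adding a multiple of the position to the
velocity is a classical device for damped wave equations
\cite[Ch.~IV]{temam}, and primal-dual dynamics have been viewed as oscillators
before, e.g., in \cite{sohrabi}. Quadratic forms that couple the primal and
dual variables were used in \cite{qu,gokhale}, as well as in \cite{yi}. Our
estimate of the gradient term adapts the splitting into average and
disagreement from \cite[Proposition~3.6]{shi} and \cite[Lemma~2]{yi}. What we
add is the choice of norm and the short computation that it permits. The proofs
invoke no result from these works.

Section~\ref{sec-pre} collects background, and Section~\ref{sec-prob} states
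the problem. Sections~\ref{sec-ct} and~\ref{sec-dt} treat continuous and
discrete time. Section~\ref{sec-ex} works out two examples, and
Section~\ref{sec-con} concludes. The proofs are in the Appendix.

\smallskip
\noindent{\bf Notations}: We write $\|\cdot\|$ for the standard Euclidean norm,
$\otimes$ for the Kronecker product, $\mathbf 1_n$ for the all-ones vector, and
$\col(x_1,\dots,x_n)$ for stacked vectors. For symmetric matrices, $A\le B$
means that $B-A$ is positive semi-definite, and $\|x\|_A^2=x^\top Ax$. The
point of a nonempty closed convex set $S$ nearest to $x$ is $\calP_S(x)$, and
$\dist(x,S)=\|x-\calP_S(x)\|$.

\section{Preliminaries}\label{sec-pre}

\subsection{Algebraic Graph Theory}

Let $L$ be the Laplacian of a connected undirected weighted graph on $n\ge2$
vertices. Denote its smallest positive eigenvalue by $\rho_2$ and its largest
by $\rho$. Put $\bm L=L\otimes I_p$ and
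$\HH=\{\mathbf 1_n\otimes x:x\in\R^p\}$, and let $\bm K$ be the orthogonal
projector onto $\HH^\perp$. The matrix $\bm L$ is symmetric and positive
semi-definite with null space $\HH$. Hence it has range $\HH^\perp$, is
invertible on $\HH^\perp$, and satisfies $\bm L=\bm L\bm K$ and
$\rho_2\bm K\le\bm L\le\rho\bm K$.

\subsection{Restricted Secant Inequality}

\begin{definition}[\cite{zhang}]
Let $f:\R^p\to\R$ be differentiable, with a nonempty convex set $X^*$ of global
minimizers. The restricted secant inequality with constant $\nu>0$ is
\begin{equation}\label{rsi}
(x-\calP_{X^*}(x))^\top\nabla f(x)\ge\nu\|x-\calP_{X^*}(x)\|^2,
\qquad\forall x\in\R^p.
\end{equation}
\end{definition}

Since $\nabla f$ vanishes on $X^*$, this is the condition used in \cite{yi}.

\section{Problem Formulation and Assumptions}\label{sec-prob}

Vertex $i$ of the graph is an agent holding $f_i:\R^p\to\R$, and the goal is to
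minimize $f=\sum_{i=1}^nf_i$. Let $X^*$ be the set of minimizers. Write
$\bm x=\col(x_1,\dots,x_n)$, $\tilde f(\bm x)=\sum_{i=1}^nf_i(x_i)$, and
$\bm X^*=\{\mathbf 1_n\otimes x:x\in X^*\}$. We work under the four assumptions
of \cite{yi}.

\begin{assumption}\label{a1}
The $f_i$ are differentiable, and $X^*$ is nonempty and convex.
\end{assumption}
\begin{assumption}\label{a2}
Every $\nabla f_i$ is globally Lipschitz, with constant at most $L_f>0$.
\end{assumption}
\begin{assumption}\label{a3}
The sum $f$ satisfies \eqref{rsi} with constant $\nu>0$.
\end{assumption}
\begin{assumption}\label{a4}
The gradient $\nabla\tilde f$ takes a single value $\bm g^*$ on $\bm X^*$.
\end{assumption}

Thus $\bm g(\bm x)=\nabla\tilde f(\bm x)-\bm g^*$ is $L_f$-Lipschitz and
vanishes on $\bm X^*$. Also $\bm g^*\in\HH^\perp$, because its blocks sum to
the gradient of $f$ at a minimizer. We abbreviate
\[
\mu=\frac{\nu}{n},\qquad \kappa=\frac{2L_f^2}{\mu}+L_f .
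\]
The gain condition $\alpha>\frac{2nL_f^2+\nu L_f}{\nu\rho_2}$ of \cite{yi} then
reads $\alpha\rho_2>\kappa$.

\section{Continuous-time Distributed Algorithm}\label{sec-ct}

For gains $\alpha,\beta>0$, the algorithm studied in \cite{yi} is
\begin{equation}\label{ct}
\dot{\bm x}=-\alpha\bm L\bm x-\beta\bm v-\nabla\tilde f(\bm x),\qquad
\dot{\bm v}=\beta\bm L\bm x,\qquad
\bm x(0)\in\R^{np},\quad\bm v(0)=\bm 0.
\end{equation}
The right-hand side is globally Lipschitz, so the solution exists for all
$t\ge0$. Since $\bm v$ stays in $\HH^\perp$, there is a unique
$\bm w\in\HH^\perp$ with
\begin{equation}\label{w}
\beta^2\bm L\bm w=\beta\bm v+\bm g^*,
\end{equation}
and $\dot{\bm w}=\bm K\bm x$. In the variable
$\bm z=(\bm x,\bm w)\in\R^{np}\times\HH^\perp$, the algorithm becomes
\begin{equation}\label{F}
\dot{\bm z}=-\bm F(\bm z),\qquad
\bm F(\bm z)=\big(\alpha\bm L\bm x+\beta^2\bm L\bm w+\bm g(\bm x),\;
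-\bm K\bm x\big).
\end{equation}
For $\alpha\rho_2>\kappa$, we give this space the norm defined by
\begin{equation}\label{norm}
|\bm z|^2=\|\bm x+\theta\bm w\|^2+\beta^2\|\bm w\|_{\bm L}^2,\qquad
\theta=\min\Big\{\mu,\ \frac{\beta^2}{\alpha},\
\frac{\alpha\rho_2-\kappa}{2}\Big\}>0,
\end{equation}
and denote its inner product by $\langle\cdot,\cdot\rangle$. Because
$\theta^2\le(\beta^2/\alpha)(\alpha\rho_2)=\beta^2\rho_2$, we have
\begin{equation}\label{xz}
\|\bm x\|\le\|\bm x+\theta\bm w\|+\beta\|\bm w\|_{\bm L}\le\sqrt2\,|\bm z|.
\end{equation}

Since $\bm X^*\subseteq\HH$, the projection
$\bm x^*=\calP_{\bm X^*}(\bm x)$ equals
$\mathbf 1_n\otimes\calP_{X^*}(\bar x)$, where $\bar x=\frac1n\sum_ix_i$.
Adding $\theta\bm w$ to $\bm x$ does not change this average. Therefore
$\bm z^*=(\bm x^*,\bm 0)$ is the point of $\bm Z^*=\bm X^*\times\{\bm 0\}$
nearest to $\bm z$ in the new norm, and we set
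\[
V(\bm z)=|\bm z-\bm z^*|^2=\min_{\bm z'\in\bm Z^*}|\bm z-\bm z'|^2 .
\]

\begin{lemma}\label{lem}
Let Assumptions~\ref{a1}--\ref{a4} hold, $\alpha\rho_2>\kappa$, and $\beta>0$.
Put $\ell=4(\alpha\rho+L_f)^2+4\beta^2\rho$. Then, for all
$\bm z\in\R^{np}\times\HH^\perp$,
\begin{align}
2\langle\bm z-\bm z^*,\bm F(\bm z)\rangle&\ge\theta V(\bm z),\label{secant}\\
|\bm F(\bm z)|^2&\le\ell V(\bm z).\label{growth}
\end{align}
\end{lemma}
\begin{proof}
Appendix~\ref{app-lem} contains the computation.
\end{proof}

\begin{remark}
Lemma~2 in \cite{yi} is a secant inequality in the primal variable alone, so
decay of the dual error has to be arranged afterwards. Inequality
\eqref{secant} covers the whole state. The bound \eqref{growth} is needed only
for the Euler step and to show that the trajectory has a single limit.
\end{remark}

\begin{theorem}\label{thm-ct}
Let Assumptions~\ref{a1}--\ref{a4} hold, $\alpha\rho_2>\kappa$, and $\beta>0$.
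Then every solution of \eqref{ct} satisfies
\[
\dist(\bm x(t),\bm X^*)\le\sqrt{2V(\bm z(0))}\;e^{-\theta t/2},
\qquad\forall t\ge0.
\]
Moreover, $\bm x(t)$ converges to one point of $\bm X^*$ at the same rate.
\end{theorem}

\begin{corollary}[Theorem~1 in \cite{yi}]\label{cor-ct}
Under the same hypotheses, $\bm x(t)$ converges to $\bm X^*$ exponentially with
rate at least $\frac{\epsilon_2}{2\epsilon_3}$, where
\begin{align*}
\nu_1&=\min\Big\{\frac\mu2,\ \alpha\rho_2-\kappa\Big\},&
\epsilon_1&=\max\Big\{\frac1{\nu_1}\Big(\frac{L_f^2}{2\beta}+\rho\beta\Big),\
\frac\beta\alpha\Big\},\\
\epsilon_2&=\min\Big\{\frac\beta2,\ \epsilon_1\nu_1\Big\},&
\epsilon_3&=\max\Big\{\frac{\epsilon_1}{\rho_2}+\frac{\alpha}{2\beta}+\frac12,\
\epsilon_1+\frac12\Big\}.
\end{align*}
\end{corollary}
\begin{proof}
Both statements are proved in Appendix~\ref{app-ct}.
\end{proof}

\begin{remark}
By \eqref{cmp1} below, the rate guaranteed in \cite{yi} is at most
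$\mu\rho_2/(8\rho)$ for any gains. On an unweighted ring, $\rho_2/\rho$ is of
order $n^{-2}$. The rate $\theta/2$ does not involve $\rho$, and it equals
$\mu/2$ on every connected graph once $\alpha\rho_2\ge\kappa+2\mu$ and
$\beta^2\ge\alpha\mu$.
\end{remark}

\section{Discrete-time Distributed Algorithm}\label{sec-dt}

With stepsize $h>0$, arbitrary $\bm x(0)$, and $\bm v(0)=\bm 0$, Euler's method
applied to \eqref{ct} gives
\begin{equation}\label{dt}
\begin{aligned}
\bm x(k+1)&=\bm x(k)-h\big(\alpha\bm L\bm x(k)+\beta\bm v(k)
+\nabla\tilde f(\bm x(k))\big),\\
\bm v(k+1)&=\bm v(k)+h\beta\bm L\bm x(k).
\end{aligned}
\end{equation}
Again $\bm v(k)\in\HH^\perp$, and the substitution \eqref{w} turns \eqref{dt}
into $\bm z(k+1)=\bm z(k)-h\bm F(\bm z(k))$.

\begin{theorem}\label{thm-dt}
Let Assumptions~\ref{a1}--\ref{a4} hold, $\alpha\rho_2>\kappa$, $\beta>0$, and
$0<h<\theta/\ell$. Then $q=\sqrt{1-h\theta+h^2\ell}$ lies in $(0,1)$, and the
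iterates of \eqref{dt} satisfy
\[
\dist(\bm x(k),\bm X^*)\le\sqrt{2V(\bm z(0))}\;q^k,\qquad\forall k\ge0.
\]
Moreover, $\bm x(k)$ converges to one point of $\bm X^*$ at the same rate.
\end{theorem}

\begin{corollary}[Theorem~2 in \cite{yi}]\label{cor-dt}
Let Assumptions~\ref{a1}--\ref{a4} hold, $\alpha\rho_2>\kappa$, $\beta>0$, and
$0<h<\frac{2\epsilon_2\epsilon_4}{\eta\epsilon_3\epsilon_5}$, where
\begin{gather*}
\eta=\sqrt2\max\Big\{\frac{2\epsilon_1}{\rho_2}+\alpha+1,\ 4\epsilon_1+1\Big\},
\qquad\epsilon_4=\epsilon_1\min\Big\{\frac1\rho,\ \frac12\Big\},\\
\epsilon_5=\max\{\beta^2\rho^2+3\alpha^2\rho^2+3L_f^2,\ 3\beta^2\}.
\end{gather*}
Then $\bm x(k)$ converges to $\bm X^*$ linearly, with factor at most
$1-\frac{h(2\epsilon_2\epsilon_4-h\eta\epsilon_3\epsilon_5)}
{4\epsilon_3\epsilon_4}$.
\end{corollary}
\begin{proof}
Both statements are proved in Appendix~\ref{app-dt}.
\end{proof}

\section{Examples}\label{sec-ex}

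Two instances of \eqref{ct} that can be solved exactly indicate how much room
Theorem~\ref{thm-ct} leaves.

\begin{example}
Take $f_i(x)=\frac\mu2\|x\|^2$ and $\alpha\rho_2\ge5\mu$. Then $\kappa=3\mu$
and $\theta=\min\{\mu,\beta^2/\alpha\}$. The average $\bar x$ decays exactly as
$e^{-\mu t}$. The component $\xi$ of $\bm x$ along an eigenvector of $\bm L$
with eigenvalue $\lambda>0$ has Laplace transform
\[
\frac{s\,\xi(0)}{s^2+(\alpha\lambda+\mu)s+\beta^2\lambda}.
\]
Its poles satisfy $|1/s_1+1/s_2|>\alpha/\beta^2$, so one of them has modulus
below $2\beta^2/\alpha$. For generic $\bm x(0)$, the true rate is thus at most
$\min\{\mu,2\beta^2/\alpha\}\le2\theta$, which is four times the rate in
Theorem~\ref{thm-ct}.
\end{example}

\begin{example}
Take $p=1$, two agents joined by an edge of weight one, and
$f_1(x)=-f_2(x)=x^2/2$. Then $X^*=\R$, and Assumptions~\ref{a1}--\ref{a3} hold
while Assumption~\ref{a4} fails. The difference $d=x_1-x_2$ obeys
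$\ddot d+2\alpha\dot d+(2\beta^2-1)d=0$, and it diverges for generic $\bm x(0)$
when $2\beta^2<1$. Hence Assumption~\ref{a4} cannot be deleted from a statement
that covers all $\beta>0$.
\end{example}

\section{Conclusions}\label{sec-con}

We showed that the restricted secant inequality passes from the global cost to
the primal-dual vector field once distances are measured in the norm
\eqref{norm}. Both convergence theorems of \cite{yi} follow directly, with
better constants. The argument uses a fixed symmetric Laplacian, and it would
be interesting to find an equally short one for directed or time-varying
graphs.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem}}\label{app-lem}

Write $\bm x-\bm x^*=\bm a+\bm b$ with $\bm a\in\HH$ and $\bm b=\bm K\bm x$.
Put $\bm c=\bm b+\theta\bm w\in\HH^\perp$ and
$\bm M=\alpha\bm L-\theta\bm K$. By \eqref{F} and \eqref{norm},
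$V(\bm z)=\|\bm a\|^2+\|\bm c\|^2+\beta^2\|\bm w\|_{\bm L}^2$ and
\begin{align}
\langle\bm z-\bm z^*,\bm F(\bm z)\rangle
&=(\bm a+\bm c)^\top\big(\bm M\bm b+\beta^2\bm L\bm w+\bm g(\bm x)\big)
-\beta^2\bm w^\top\bm L\bm b\notag\\
&=\bm c^\top\bm M\bm b+(\bm a+\bm c)^\top\bm g(\bm x)
+\theta\beta^2\|\bm w\|_{\bm L}^2.\label{id}
\end{align}

The choice of $\theta$ gives
$\bm M\ge(\alpha\rho_2-\theta)\bm K\ge(\kappa+\theta)\bm K$ and
$\theta\bm M\le\theta\alpha\bm L\le\beta^2\bm L$. Since
$\bm c-\bm b=\theta\bm w$, polarization yields
\begin{equation}\label{pol}
2\bm c^\top\bm M\bm b
=\|\bm b\|_{\bm M}^2+\|\bm c\|_{\bm M}^2-\theta^2\|\bm w\|_{\bm M}^2
\ge(\kappa+\theta)\big(\|\bm b\|^2+\|\bm c\|^2\big)
-\theta\beta^2\|\bm w\|_{\bm L}^2.
\end{equation}

Inequality \eqref{rsi} at $\bar x$ says that
$\bm a^\top\bm g(\bm x^*+\bm a)\ge\mu\|\bm a\|^2$. As $\bm g$ is
$L_f$-Lipschitz and $\bm g(\bm x^*)=\bm 0$, we get
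$\bm a^\top\bm g(\bm x)\ge\mu\|\bm a\|^2-L_f\|\bm a\|\|\bm b\|$ and
$\|\bm g(\bm x)\|\le L_f(\|\bm a\|+\|\bm b\|)$. Hence
\begin{align}
2(\bm a+\bm c)^\top\bm g(\bm x)
&\ge2\mu\|\bm a\|^2
-2L_f\big(\|\bm a\|\|\bm b\|+\|\bm a\|\|\bm c\|+\|\bm b\|\|\bm c\|\big)
\notag\\
&\ge\mu\|\bm a\|^2-\kappa\big(\|\bm b\|^2+\|\bm c\|^2\big),\label{grad}
\end{align}
where we applied $2L_frs\le\frac\mu2r^2+\frac{2L_f^2}{\mu}s^2$ to the first two
products and $2rs\le r^2+s^2$ to the third.

Substituting \eqref{pol} and \eqref{grad} into \eqref{id} proves
\eqref{secant}:
\[
2\langle\bm z-\bm z^*,\bm F(\bm z)\rangle
\ge\mu\|\bm a\|^2+\theta\|\bm c\|^2+\theta\beta^2\|\bm w\|_{\bm L}^2
\ge\theta V(\bm z).
\]

For \eqref{growth}, use $0\le\bm M\le\alpha\rho\bm K$, together with
$\|\bm b\|^2\le\|\bm x-\bm x^*\|^2\le2V(\bm z)$ from \eqref{xz}:
\begin{align*}
|\bm F(\bm z)|^2
&=\|\bm M\bm b+\bm g(\bm x)+\beta^2\bm L\bm w\|^2+\beta^2\|\bm b\|_{\bm L}^2\\
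&\le\big(2(\alpha\rho+L_f)^2+\beta^2\rho\big)\|\bm x-\bm x^*\|^2
+2\beta^4\rho\|\bm w\|_{\bm L}^2\le\ell V(\bm z).\tag*{$\square$}
\end{align*}

\subsection{Proof of Theorem~\ref{thm-ct} and Corollary~\ref{cor-ct}}
\label{app-ct}

As $V$ is a squared distance, $s\mapsto V(\bm z(s))$ is locally Lipschitz. For
fixed $t>0$, it lies below $s\mapsto|\bm z(s)-\bm z^*(t)|^2$ and touches it at
$s=t$. So for almost every $t$ the two derivatives agree, and \eqref{secant}
gives
\[
\frac{d}{dt}V(\bm z)=-2\langle\bm z-\bm z^*,\bm F(\bm z)\rangle
\le-\theta V(\bm z).
\]
Thus $V(\bm z(t))\le e^{-\theta t}V(\bm z(0))$, and \eqref{xz} applied to
$\bm z-\bm z^*$ gives the stated bound. By \eqref{growth},
$|\dot{\bm z}(t)|=O(e^{-\theta t/2})$. Hence $\bm z(t)$ converges at this rate,
and its limit lies in the closed set $\bm Z^*$.

For the corollary, the definitions give $\epsilon_2\le\beta/2$,
$\epsilon_3\ge\epsilon_1/\rho_2+\alpha/(2\beta)$, and
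$\epsilon_1\ge\rho\beta/\nu_1$. Therefore
\begin{equation}\label{cmp1}
\frac{\epsilon_3}{\epsilon_2}
\ge\frac{\rho}{\rho_2}\cdot\frac{2}{\nu_1}+\frac{\alpha}{\beta^2}
>\max\Big\{\frac1\mu,\ \frac{2}{\alpha\rho_2-\kappa},\
\frac{\alpha}{\beta^2}\Big\}=\frac1\theta,
\end{equation}
that is, $\theta/2>\epsilon_2/(2\epsilon_3)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm-dt} and Corollary~\ref{cor-dt}}
\label{app-dt}

Expanding a square and using Lemma~\ref{lem},
\[
V(\bm z-h\bm F(\bm z))\le|\bm z-\bm z^*-h\bm F(\bm z)|^2
\le(1-h\theta+h^2\ell)V(\bm z).
\]
The factor is less than one because $h\ell<\theta$, and positive because
$h\theta<\theta^2/\ell\le\beta^2\rho_2/\ell<1$. Thus
$V(\bm z(k))\le q^{2k}V(\bm z(0))$, and \eqref{xz} gives the stated bound. By
\eqref{growth}, $|\bm z(k+1)-\bm z(k)|=O(q^k)$, so $\bm z(k)$ converges at this
rate to a point of $\bm Z^*$.

For the corollary, put $\theta_0=\epsilon_2/\epsilon_3$ and
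$\ell_0=\eta\epsilon_5/(2\epsilon_4)$. The stepsize condition there is
$h<\theta_0/\ell_0$, and the claimed factor is
$1-\frac h2(\theta_0-h\ell_0)$. We have $\theta_0<\theta$ by \eqref{cmp1}. From
$\eta\ge4\sqrt2\,\epsilon_1$ and
$\epsilon_1/\epsilon_4=\max\{2,\rho\}\ge(2+\rho)/2$, we also have
\[
\ell_0\ge\sqrt2\,(2\epsilon_5+\rho\epsilon_5)
\ge3\sqrt2\,\big(2\alpha^2\rho^2+2L_f^2+\beta^2\rho\big)>\ell.
\]
Hence $h<\theta/\ell$, so Theorem~\ref{thm-dt} applies, and
$q\le1-\frac h2(\theta-h\ell)\le1-\frac h2(\theta_0-h\ell_0)$.\hfill$\square$

\end{document}
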